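# JOBS Beyond Donoho–Tanner: The Exact Phase Transition of Joint-Sparse Optimization from Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JOBS program of Liu, Chin and Tran fits $K$ copies of a signal to $K$ subsets of the measurements, couples them through a norm on the rows, and averages them. We determine how few Gaussian measurements such a program needs when the row norm may be chosen freely. With $\delta n$ measurements and $\varepsilon n$ nonzero entries, the threshold for exact and stable recovery is $\delta=M(\varepsilon)$, the minimax risk of sparse denoising. It lies strictly below the Donoho–Tanner curve for every $\varepsilon$. Above the threshold, one polyhedral norm on $\mathbb R^K$, depending only on $\varepsilon$ and $\delta$, recovers any given sparse signal with high probability. The subsets are the training sets of cross-validation, and the decoder is a single linear program with $O(n)$ variables and no tuning parameter. Below the threshold no norm succeeds. Both resampling and an asymmetric norm are necessary for any gain over $\ell_1$ minimization.

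## I. Introduction

Compressed sensing asks for a sparse vector $x^\star\in\mathbb R^n$ given $y=Ax^\star$, where $A\in\mathbb R^{m\times n}$ and $m<n$. The standard decoder is Basis Pursuit [2]:
$$\mathbf P_1:\quad \min\|x\|_1\quad\text{s.t.}\quad y=Ax .$$
Let $A$ be Gaussian, let $m/n\to\delta$, and let $x^\star$ have $\varepsilon n$ nonzero entries. Then $\mathbf P_1$ succeeds above, and fails below, the Donoho–Tanner curve [3], [4]
$$\delta_{\rm DT}(\varepsilon)=\min_{\theta\ge0}\big\{\varepsilon(1+\theta^2)+(1-\varepsilon)\,\mathbb E(|Z|-\theta)_+^2\big\},\qquad Z\sim\mathcal N(0,1).$$

Several results suggest that convex decoders cannot go further. The $\ell_1$ norm is optimal among convex regularizers for guarantees based on restricted isometry [5]. Convex penalties also face a general barrier in high-dimensional regression [6], [7].

Known improvements give up the single convex program. Two-step reweighting improves the curve for certain amplitude distributions [8]. Donoho, Johnstone and Montanari [9] showed that approximate message passing (AMP) with a minimax denoiser has vanishing mean squared error above a lower curve $M(\varepsilon)$. Their denoiser corresponds to a nonconvex penalty. They note that the convex reformulation with auxiliary variables in [10] does not apply to general sensing matrices.

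Resampling suggests another route. Bagging [11] and Bolasso [12] combine estimates computed separately on bootstrap samples. Liu, Chin and Tran [1] proposed JOBS, which computes all the estimates in one convex program and couples them by the $\ell_{1,2}$ norm. They observed gains over $\ell_1$ minimization in noisy simulations with few measurements. Their exact recovery theorem, however, requires every subsample to satisfy the null space property by itself. This leaves open whether a program of their form can recover signals that $\mathbf P_1$ cannot.

This paper makes three contributions. *(i)* We show that a suitable row norm gives exact and stable recovery for all $\delta>M(\varepsilon)$, with no assumption on the amplitudes of the signal. *(ii)* We show that no row norm does so for $\delta<M(\varepsilon)$. *(iii)* We show that there is no gain over $\mathbf P_1$ without resampling, or with a permutation-invariant norm such as the one in [1].

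The form of the program is the point of *(i)*. Semidefinite programs built from the data can simulate AMP [13], and penalties built from $A$ can imitate nonconvex ones [14]. Here the objective is one fixed norm summed over the rows, and the data enter only as subsets of the equations $y=Ax$.

Section II defines the method. Section III collects background results. Section IV states the theorems, and Section V proves them.

## II. Proposed Method

### A. JOBS with a General Row Norm

**Definition 1 (Scheme).** A *scheme* consists of an integer $G$, nonempty sets $J_1,\dots,J_K\subseteq\{1,\dots,G\}$, and a norm $N$ on $\mathbb R^K$. None of these depends on $n$, $A$ or $y$. Each measurement is placed independently and uniformly in one of $G$ *folds*. The *sample* $I_j$ is the union of the folds in $J_j$.

Write $x_j$ for the columns and $x[i]$ for the rows of $X\in\mathbb R^{n\times K}$. As in [1], $A[I]$ keeps the rows in $I$. The program is
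$$\mathbf J_N:\quad \min\ F(X)=\frac1n\sum_{i=1}^nN(x[i])\quad\text{s.t.}\quad y[I_j]=A[I_j]\,x_j,\quad j=1,\dots,K .$$
The estimate is the average $\bar x=\frac1K\sum_jx_j$. The original JOBS uses the Euclidean norm and independent bootstrap samples. If $N$ is polyhedral, then $\mathbf J_N$ is a linear program.

### B. Why a Gain Is Possible

Only the average has to be correct. An asymmetric norm can therefore use some columns to compute quantities that later columns need, as in an iterative algorithm.

The obstacle is homogeneity. A denoiser must compare each entry with the current error level. A norm sees one row at a time and has no unit of length.

Resampling supplies the unit. When an estimate is refitted on many subsamples, the spread of the refits is nearly the same in every row, and it is comparable to the error of the estimate. Every row can thus read the error level and take part in message passing.

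## III. Preliminaries

The lemmas of this section are proved in the Appendix.

### A. Notation

The entries of $A$ are independent $\mathcal N(0,1/n)$, and $m/n\to\delta\in(0,1)$. From now on **all norms, inner products and cardinalities are normalized by $n$**:
$$\|v\|_1=\tfrac1n\textstyle\sum|v_i|,\qquad \langle u,v\rangle=\tfrac1n\sum u_iv_i,\qquad\|v\|_2^2=\langle v,v\rangle,\qquad |S|=\#S/n .$$
This applies to vectors of any length, and entrywise to matrices. We call $|S|$ the density of $S$.

The signal $x^\star$ is deterministic and *$\varepsilon$-sparse*, meaning $|\operatorname{supp}x^\star|\le\varepsilon$. "With high probability" (w.h.p.) means with probability tending to one, uniformly in $x^\star$. Scalar functions act entrywise, and $\operatorname{clip}(x,a)=\max(-a,\min(x,a))$.

We use three standard facts [15].

- For $a<b$, the singular values of an $an\times bn$ matrix with the above entries lie in $[\sqrt b-\sqrt a-o(1),\sqrt b+\sqrt a+o(1)]$ w.h.p. In particular $\|A\|_{\rm op}\le3$.
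- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2L^2}$.
- A function of a Haar rotation of $\mathbb R^n$ that is $L$-Lipschitz in the usual Frobenius norm deviates from its mean or median by $s$ with probability at most $2e^{-cns^2/L^2}$.

### B. Null Space Properties

Part (b) below is a form of Kashin's theorem [16].

**Lemma 2.** Fix $0<\rho<\rho'<1$ and a set $\Sigma$ of at most five reals. There are $c,C>0$, depending only on $\rho$ and $\rho'$, such that w.h.p. the following hold for all sets $J$ of measurements and $S$ of coordinates.

(a) If $|S|\le\rho$ and $|J|\ge\rho'$, then $\|A[J]v\|_2\ge c\|v\|_2$ for all $v\in\mathbb R^S+\mathbb Rx^\star$.

(b) If $|S|\le\rho$ and $|J|\ge\rho'$, then $\|e\|_2\le C\|e_{S^c}\|_1$ for all $e\in\operatorname{Null}(A[J])$.

(c) If $|J|\le\rho$, $|S|\ge\rho'$ and $\sigma\in\Sigma^S$, then the orthogonal projection $h$ of $\sigma$ onto $\operatorname{Null}(A[J])\cap\mathbb R^S$ satisfies $\|h\|_2\ge c\|\sigma\|_2$.

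### C. Minimax Denoising

For $X\sim\pi$ independent of $Z$, let $\operatorname{mmse}(\pi,\tau)=\mathbb E\operatorname{Var}(X\mid X+\tau Z)$. Define
$$M(\varepsilon)=\sup\{\operatorname{mmse}(\pi,1):\ \pi(\{0\})\ge1-\varepsilon\}.$$
This is the minimax risk over sparse priors [9], [17]. We need a regular denoiser that nearly attains it.

**Lemma 3.** The function $\operatorname{mmse}(\cdot,1)$ is continuous in total variation, and $M(\varepsilon)\ge\varepsilon$. For every $M'>M(\varepsilon)$ there is an odd $\psi\in C_c^\infty(\mathbb R)$ such that
$$\int\mathbb E\,[2\psi'-\psi^2](x+Z)\,\pi(dx)\ge1-M'$$
for every sub-probability measure $\pi$ with $\pi(\{0\})\ge1-\varepsilon$.

### D. State Evolution

The next lemma is the state evolution of orthogonal AMP [18]–[20], specialized to projections.

**Lemma 4.** Let $\Pi$ be a uniformly random orthogonal projection whose rank is a fraction $1-\delta'+o(1)$ of the dimension, where $0<\delta'<1$. Put $Q=\mathrm{Id}-(\mathrm{Id}-\Pi)/\delta'$ and $\lambda=(1-\delta')/\delta'$. Let $x$ be deterministic, with bounded entries whose empirical law tends to that of $X$. Let $q_0$ have all entries equal to a constant $V_0\ne0$, and let
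$$q_k=f_k(x+Qq_{k-1})-x ,$$
where the $f_k$ are Lipschitz and nonconstant. Define centered jointly Gaussian $Z_1,Z_2,\dots$, independent of $X$, by
$$V_k=f_k(X+Z_k)-X,\qquad \mathbb EZ_{k+1}Z_{l+1}=\lambda\,\mathbb EV_kV_l .$$
Suppose $\mathbb Ef_k'(X+Z_k)=0$ for all $k$. Then the empirical law of $(x,Qq_0,\dots,Qq_{k-1})$ tends to that of $(X,Z_1,\dots,Z_k)$ in the Wasserstein distance $W_2$, in probability.

### E. Limits of First-Order Methods

A *first-order method* is a fixed finite sequence of multiplications by $A$ or $A^T$ and of coordinatewise Lipschitz maps of earlier iterates. The maps on the measurement side may also use $y_i$ and the fold of measurement $i$.

**Theorem 5** (Celentano, Montanari and Wu [21, Theorem 1 and Section 5], noiseless linear case). Let $x^\star$ have independent entries with a compactly supported law $\pi$. Put $\tau_0=\infty$ and $\tau_{k+1}^2=\operatorname{mmse}(\pi,\tau_k)/\delta$. For every first-order method with output $\hat x$, the error $\|\hat x-x^\star\|_2^2$ converges in probability to a limit that is at least $\inf_k\operatorname{mmse}(\pi,\tau_k)$. The empirical law of each iterate converges in $W_2$, in probability.

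## IV. Theoretical Results

### A. The Phase Transition

**Definition 6 (Stable recovery).** A scheme *recovers $x^\star$ with constant $C$* if, for $y=Ax^\star$, every feasible $X$ satisfies
$$\|\bar x-x^\star\|_2\le C\,\big(F(X)-F_{\min}\big).$$

Thus every minimizer averages to $x^\star$ exactly, and every approximate minimizer averages to a nearby vector.

**Theorem 7 (Phase transition).** Let $\varepsilon,\delta\in(0,1)$.

*(i)* If $\delta>M(\varepsilon)$, there are a scheme and a constant $C$, depending only on $\varepsilon$ and $\delta$, such that
$$\inf_{x^\star\ \varepsilon\text{-sparse}}\mathbb P\{\text{the scheme recovers }x^\star\text{ with constant }C\}\longrightarrow1 .$$
The norm is polyhedral, and every sample consists of all folds but one.

*(ii)* If $\delta<M(\varepsilon)$, this infimum tends to $0$ for every scheme and every $C$.

### B. Noisy Recovery

The same program tolerates noise and imperfect sparsity without being told their size.

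**Corollary 8.** For the scheme of Theorem 7*(i)*, the following holds w.h.p. for all $x\in\mathbb R^n$ and $z\in\mathbb R^m$. Every minimizer of $\mathbf J_N$ with data $y=Ax+z$ satisfies
$$\|\bar x-x\|_2\le C\big(\|x-x^\star\|_2+\|z\|_2\big).$$

### C. Comparison with $\ell_1$ Minimization

The following gap was identified in [9]. The Appendix gives a short proof for all $\varepsilon$.

**Proposition 9.** $M(\varepsilon)<\delta_{\rm DT}(\varepsilon)$ for every $\varepsilon\in(0,1)$.

The last result holds for any matrix and any samples, including bootstrap samples.

**Proposition 10.** Suppose that every sample contains all the measurements, or that $N$ is invariant under permutations. If every minimizer of $\mathbf J_N$ averages to $x^\star$, then $x^\star$ is the unique solution of $\mathbf P_1$.

## V. Proofs of Main Theoretical Results

Subsections A–G prove Theorem 7*(i)*. There $c,C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\varepsilon$ and $\delta$. Put
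$$\gamma=(\delta-\varepsilon)/10,\qquad\varepsilon_k=\varepsilon+k\gamma .$$
Fix unions of folds $I_0\subset I$ whose limiting densities lie in $(0,\gamma/4)$ and $(\varepsilon_3,\varepsilon_4)$ respectively. Folds are subdivided whenever necessary. Until Subsection G, a sample may be any union of folds that contains $I_0$.

### A. From Stages to One Norm

Call a function *PL* if it is continuous, positively homogeneous and piecewise linear with finitely many pieces. If $g$ is continuous and piecewise affine, then $(v,s)\mapsto s\,g(v/s)$ extends from $s>0$ to a PL function. To see this, homogenize a max–min representation of $g$.

A *staged program* introduces columns in finitely many blocks $X_1,X_2,\dots$, each column with its own sample. Stage $s$ has a nonnegative even PL cost $\varphi_s$, which is a function of one row of $(X_1,\dots,X_s)$ and is convex in the entries of $X_s$. Let $\Phi_s$ be its average over the rows. A *statistic* is a vector obtained by applying a PL function to each row of the existing columns. It is *odd* or *even* if that function is.

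A feasible $X$ is an *$\eta$-run* if, for every $s$ and every feasible replacement $X_s'$ of the block $X_s$,
$$\Phi_s(X_{<s},X_s)\le\Phi_s(X_{<s},X_s')+\eta\|X_s-X_s'\|_1 .\tag{1}$$

The next lemma combines three classical devices: difference-of-convex decompositions [22], lexicographic weights [23], and Ekeland's principle [24].

**Lemma 11.** For every staged program and $\eta>0$ there are a polyhedral norm $N$ and $\kappa_0>0$ with the following property. For all $n$, $A$ and $x^\star$, every feasible $X$ is within $\|\cdot\|_1$-distance $(F(X)-F_{\min})/\kappa_0$ of an $\eta$-run.

*Proof.* The cost $\varphi_s$ is linear on each cell of a finite arrangement of hyperplanes through the origin. If the equation of a hyperplane involves $X_s$, then $\varphi_s$ is convex across it, because it is convex in $X_s$. The other hyperplanes have equations $\ell=0$ in the earlier variables alone. Let $g_s$ be a large multiple of the sum of these $|\ell|$. Then $\varphi_s+g_s$ is convex across every wall, hence convex.

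If there are $S$ stages, take $\omega>0$ small and set
$$\kappa_0=\omega^{S+1},\qquad N(v)=\sum_s\omega^s(\varphi_s+g_s)(v)+\kappa_0\sum_j|v_j| .$$
Given $X$, let $X'$ minimize $F(\cdot)+\kappa_0\|\cdot-X\|_1$ over the feasible set. Then $\kappa_0\|X'-X\|_1\le F(X)-F_{\min}$. Also $F(X')\le F(X'')+\kappa_0\|X'-X''\|_1$ for all feasible $X''$.

Let $X''$ differ from $X'$ only in block $s$. The earlier terms and $g_s$ do not change. The later terms change by at most $\omega^{s+1}\|X'-X''\|_1$ times a constant of the program. Dividing by $\omega^s$ gives (1). ∎

Below, "*in every run*" means: w.h.p., in every $\eta$-run, provided $\eta$ is below a positive constant determined by the stages involved. We use finitely many stages, so one $\eta$ serves for all of them.

### B. Resampling Reveals the Error Level

**Lemma 12.** Let $u$ be a column and $e=x^\star-u$. For every $\beta>0$ one can add stages and form an even statistic $T\ge0$ such that, in every run, some number $t\ge0$ satisfies
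$$\|T-t\|_2\le\beta\|e\|_2,\qquad t\le C\|e\|_2,\qquad\text{and}\qquad t\ge\|e\|_2\ \text{ if }\ |\operatorname{supp}u|\le\varepsilon_6 .$$
The constant $C$ does not depend on $\beta$.

*Proof.* Let $P$ be the projection onto $V=\operatorname{Null}(A[I_0])$, and let $\kappa=1-\lim|I_0|$. Split the measurements outside $I_0$ into $2^R$ parts of equal limiting density, with matrices $B_g$. The restrictions of the $B_g$ to $V$ have singular values in $[c,3]$.

Write $|D|$ for the vector of ordinary Euclidean norms of the rows of a matrix $D$. Lemma 2(b) and Minkowski's inequality give
$$\|D\|_2\le C\,\||D|\|_1\quad\text{if all columns of $D$ lie in }V.\tag{2}$$
Fix a small $a>0$.

*Step 1: one batch.* For a batch $\mathcal B$ of $k$ parts, add a stage with columns $x_g$, $g\in\mathcal B$. The sample of $x_g$ is $I_0$ together with part $g$. The cost is $\nu((x_g-u)_g)$, where $\nu$ is a polyhedral norm lying between $1$ and $1+a^2$ times the Euclidean norm. This is essentially the original JOBS program, applied to the residual.

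Let $D$ have columns $x_g-u$. Feasibility means $D_g\in V$ and $B_gD_g=B_ge$. Let $W$ be the feasible matrix of least norm $w=\|W\|_2$. Then $W=PY$, where
$$Y_g=B_g^T\lambda_g,\qquad \|W_g\|_2\asymp\|\lambda_g\|_2\asymp\|B_ge\|_2 .$$
Comparing $D$ with $W$ in (1), and using (2), we get
$$\||D|\|_1\le(1+2a^2)w,\qquad\|D\|_2\le Cw.\tag{3}$$

*Step 2: balanced batches.* Call the batch *balanced* if $\max_g\|\lambda_g\|_2^2\le\zeta\sum_g\|\lambda_g\|_2^2$. We show that for some $\zeta=\zeta(a)>0$, independent of $k$ and $R$, every balanced batch satisfies
$$\||D|-w\|_2\le Caw.\tag{4}$$
Normalize $\sum_g\|\lambda_g\|_2^2=1$. For $f\in\{0,\pm1\}^n$ with mean $\bar f$, put
$$Q_f=P-a(\mathrm{Id}-P)\operatorname{diag}(f)P .$$

By symmetry, the diagonal of $P\operatorname{diag}(f)P$ has expectation $\kappa^2f+\kappa(1-\kappa)\bar f+o(1)$. Each diagonal entry has variance $O(1/n)$. The $\|\cdot\|_2$-deviation of the diagonal is an $O(n^{-1/2})$-Lipschitz function of a Haar rotation, so it exceeds a fixed $s>0$ with probability at most $2e^{-cs^2n^2}$ for large $n$. It is therefore $o(1)$ for all $f$ at once. Expanding $Q_fQ_f^T$ now gives
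$$|Q_f|=\sqrt\kappa\,\big(1-a(1-\kappa)(f-\bar f)\big)+O(a^2)\quad\text{in }\|\cdot\|_2 .\tag{5}$$

For fixed balanced $\lambda$ and given $P$, the entries of $Y$ are independent Gaussians, with variance $\|\lambda_g\|_2^2\le\zeta$ in column $g$. Hence $\||Q_fY|-|Q_f|\|_2$ has mean at most $3\sqrt\zeta$. It is a $2\sqrt{\zeta/n}$-Lipschitz function of standard Gaussians, so it exceeds $3\sqrt\zeta+a^2$ with probability at most $e^{-a^4n/8\zeta}$.

There are $3^n$ vectors $f$, and the balanced $\lambda$ have an $a^2$-net of size at most $(3/a^2)^n$. For small $\zeta$, a union bound shows that (5) also holds with $|Q_fY|$ on the left, for all $f$ and all balanced $\lambda$. Taking $f=0$ gives $w=\sqrt\kappa+O(a^2)$ and $\||W|-w\|_2=O(a^2)$.

Let $d=|D|$, with mean $\bar d$. Since $PD=D$ and $D-W\perp W$,
$$w^2=\langle D,Q_fY\rangle\le\langle d,|Q_fY|\rangle\le w\big(\bar d-a(1-\kappa)\langle d-\bar d,f\rangle\big)+O(a^2).$$
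Take $f=\operatorname{sign}(d-\bar d)$ and use (3). This gives $\bar d=w+O(a^2)$ and $\|d-\bar d\|_1=O(a)$.

In each row, $|D-W|^2=(d-|W|)^2+2(d|W|-D\cdot W)$. Therefore
$$\||D-W|\|_1\le\|d-|W|\|_1+\sqrt{2(\langle d,|W|\rangle-w^2)}=O(a).$$
By (2), $\|D-W\|_2=O(a)$, and (4) follows.

*Step 3: averaging.* If $e=0$, then every $D$ vanishes by (3). Otherwise normalize $\|e\|_2=1$. Put $\rho_g=2^{R/2}\|B_ge\|_2$, so that the average of $\rho_g^2$ is at most $9$.

For each $r=1,\dots,R$, partition the parts into batches of size $k=2^r$, and add all these stages. For each batch put
$$T_{\mathcal B}=(2^R/k)^{1/2}\,\nu(D),\qquad t_{\mathcal B}=(2^R/k)^{1/2}\,w,\qquad\text{so that}\quad t_{\mathcal B}^2\asymp\frac1k\sum_{g\in\mathcal B}\rho_g^2 .$$
Let $T$ and $t$ be their averages over a uniform level $r$ and a uniform batch of that level. The average of $t_{\mathcal B}^2$ is at most $C$, so $t\le C$. By (3), we always have $\|T_{\mathcal B}-t_{\mathcal B}\|_2\le Ct_{\mathcal B}$.

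Call a batch *heavy* if it contains a part with $\rho_g^2>a^2\zeta k$. The proportion of heavy batches is at most
$$\frac1R\sum_{r=1}^R2^{r-R}\,\#\{g:\rho_g^2>a^2\zeta2^r\}\le\frac{18}{Ra^2\zeta}.$$
A batch that is neither heavy nor balanced has $t_{\mathcal B}\le Ca$. By (4) and the Cauchy–Schwarz inequality,
$$\|T-t\|_2\le Ca+C(Ra^2\zeta)^{-1/2}.$$
This is as small as we wish if we choose first $a$ and then $R$.

Finally, $t\ge c\bar\rho$, where $\bar\rho$ is the average of the $\rho_g$. Let $J$ consist of $I_0$ and the parts with $\rho_g\le\bar\rho/\gamma$. Then $|J|\ge\varepsilon_8$. If $|\operatorname{supp}u|\le\varepsilon_6$, Lemma 2(a) gives $c\le\|A[J]e\|_2\le\bar\rho/\gamma$. Multiplying $T$ and $t$ by a constant completes the proof. ∎

### C. An Ideal Trajectory

We next construct the iteration that the columns will follow. It treats very large entries of the signal as free parameters. Its length and accuracy must not depend on what counts as very large.

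Fix $M'\in(M(\varepsilon),\delta)$, take $\psi$ from Lemma 3, and let $\alpha=\alpha(\varepsilon,\delta)>0$ be small. For $1\le\Lambda_0<\Lambda$, call an $\varepsilon$-sparse vector $x$ *admissible* if
$$|\{i:\Lambda_0<|x_i|\le\Lambda\}|\le(1-\varepsilon)\alpha^4 .$$
Put $U=\{i:|x_i|\le\Lambda\}$ and $\theta=\Lambda_0/\alpha^2$. Given vectors $v_0,\dots,v_{k_*}$, define
$$\begin{aligned}r_0&=0,&h_0&=v_0+\omega\operatorname{clip}(v_0,\vartheta_0),\\ r_k&=h_{k-1}-\tau_k\psi(h_{k-1}/\tau_k)/d_k,\qquad&h_k&=r_k+(v_k-r_k)/\delta' .\end{aligned}\tag{6}$$
The parameters range over the box
$$\vartheta_0\in[5\gamma\theta,\theta],\quad\omega\in[0,\tfrac1{5\gamma}],\quad\delta'\in[10\gamma,\delta],\quad\tau_k\in[0,\theta],\quad d_k\in[\tfrac{1-M'}2,\max|\psi'|].$$
The map $(h,\tau)\mapsto\tau\psi(h/\tau)$, set to $0$ at $\tau=0$, is Lipschitz.

**Lemma 13.** Given $\Lambda_0\ge1$ and $\xi>0$ there is $k_*$, and given also $\chi>0$ there is $\vartheta\ge\theta$, such that the following holds w.h.p. for each fixed $\Lambda>\Lambda_0$. For every $t>0$ for which $x=x^\star/t$ is admissible, there are parameters in the box and vectors $v_k\in x+\operatorname{Null}(A)$ with
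$$\operatorname{dist}(w_k,\operatorname{Null}(A)^\perp)\le\chi,\quad\|w_k\|_2\le\tfrac{\sqrt\gamma}2\vartheta_k,\quad\|v_k-x\|_2\le C\theta,\quad\|v_{k_*}-x\|_2\le\tfrac\xi2 .\tag{7}$$
Here $0\le k\le k_*$, $\vartheta_k=\vartheta$ for $k\ge1$, and $w_k=\operatorname{clip}(v_k-r_k,\vartheta_k)\mathbf 1_U$.

*Proof.* Since $|U^c|\le\varepsilon$, Lemma 2(b) gives $\|e\|_2\le C\|e_U\|_2$ on $\operatorname{Null}(A)$. We may therefore work in $\mathbb R^U$ and lift the $v_k$ afterwards, replacing $\xi$ by $\xi/C$. The restriction of $\operatorname{Null}(A)$ to $U$ is a uniformly random subspace of dimension $n-m$. Let $\Pi$ be the projection onto it.

First consider a sequence of admissible vectors for which $|U^c|\to a$ and the empirical law of $x_U$ tends to that of some $X$. Put $\delta'=(\delta-a)/(1-a)$, and take $Q$ and $\lambda$ as in Lemma 4. Then $\lambda\asymp1$ and $\mathbb P(|X|>\Lambda_0)\le\alpha^4$. Assume for now that $X$ is not identically zero.

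*Step 1: the vector $v_0$.* For $\tau>0$ let
$$p=\mathbb P(|X+\tau Z|>\theta),\qquad f(h)=h-\frac{\operatorname{clip}(h,\theta)}{1-p}.$$
Then $\mathbb Ef'(X+\tau Z)=0$. Stein's identity gives
$$g(\tau):=\mathbb E\big(f(X+\tau Z)-X\big)^2=\frac{\mathbb E\operatorname{clip}(X+\tau Z,\theta)^2}{(1-p)^2}-\tau^2 .$$
For $\tau\le\alpha\theta$ we have $p\le2\alpha^2$ and $\mathbb E\operatorname{clip}(X+\tau Z,\theta)^2\le\tau^2+2\alpha^4\theta^2$. So $\lambda g(\tau)\le7\lambda\alpha^2\tau^2<\tau^2$ at $\tau=\alpha\theta$, while $\lambda g(\tau)>\tau^2$ for small $\tau$. Fix $\tau\in(0,\alpha\theta)$ with $\lambda g(\tau)=\tau^2$.

Iterate $h^l=x+Qq_{l-1}$ and $q_l=f(h^l)-x$, starting from the constant vector $q_0=\tau/\sqrt\lambda$. In Lemma 4 every $Z_l$ then has variance $\tau^2$. As in the analysis of the Lasso in [25], consecutive iterates merge. Indeed, a Hermite expansion gives
$$\mathbb E(Z_{l+2}-Z_{l+1})^2\le\lambda\,\mathbb Ef'(X+\tau Z)^2\;\mathbb E(Z_{l+1}-Z_l)^2,$$
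and the factor is $\lambda p/(1-p)\le\frac12$. So $\Delta=\|h^{l+1}-h^l\|_2$ has a limit of at most $C\theta2^{-l/2}$.

For a large $l$, set
$$v_0=x+\Pi(f(h^l)-x),\qquad\vartheta_0=\theta\,\frac{\delta'-p}{1-p},\qquad\omega=\frac{1-\delta'}{\delta'-p}.$$
The vector $v_0-f(h^l)=\delta'(h^{l+1}-f(h^l))$ is annihilated by $\Pi$. Up to errors of norm $C\Delta$,
$$v_0-f(h^l)\approx\frac{\delta'\operatorname{clip}(h^l,\theta)}{1-p},\qquad w_0\approx\frac{\vartheta_0}\theta\operatorname{clip}(h^l,\theta),\qquad h_0\approx h^l .$$
Hence $\|\Pi w_0\|_2\le C\Delta$. In the limit we also have $\|w_0\|_2\le2\alpha\vartheta_0+C\Delta$ and $\|v_0-x\|_2\le C\theta$.

*Step 2: contraction.* For $k\ge1$ take $v_k=x+\Pi(r_k-x)$, so that $h_k=x+Q(r_k-x)$. Replacing $h_0$ by $h^l$ changes these vectors by at most $C^{k+1}\Delta$. After this replacement Lemma 4 applies, with
$$\tau_1=\tau,\qquad d_k=\mathbb E\psi'(X/\tau_k+Z),\qquad\tau_{k+1}^2=\lambda\tau_k^2\Big(\frac{\mathbb E\psi(X/\tau_k+Z)^2}{d_k^2}-1\Big).$$
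Apply Lemma 3 to $1-a$ times the law of $X/\tau_k$. It gives $2d_k-\mathbb E\psi^2\ge\iota$, where $\iota=(1-M')/(1-a)$. So $d_k\ge\iota/2$ and $\mathbb E\psi^2/d_k^2\le1/\iota$. Consequently
$$\frac{\tau_{k+1}^2}{\tau_k^2}\le\frac{M'-a}{\delta-a}\cdot\frac{1-\delta}{1-M'}\le\frac{M'}\delta<1 .$$
In the limit, therefore, $\|v_k-x\|_2\le\|r_k-x\|_2\le C\theta(M'/\delta)^{k/2}$.

The vector $v_k-r_k=\delta'(h_k-r_k)$ is annihilated by $\Pi$. Its limiting law is that of a Gaussian of variance at most $4\theta^2$ plus a variable bounded by $C\theta$. Clipping at a large $\vartheta$ changes it by an arbitrarily small amount in $\|\cdot\|_2$.

We can now choose $k_*$, and then $l$ and $\vartheta$, so that (7) holds with probability tending to one, with all right sides divided by $3$. These choices do not depend on $X$, $a$ or $\Lambda$. If $X=0$, use the same construction with $\tau=p=0$ and any $\tau_k,d_k$. All vectors then tend to zero, and the same conclusion holds.

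*Step 3: all scales at once.* Every sequence of admissible vectors has a subsequence of the kind just considered. So for large $n$, every admissible $x$ has deterministic parameters for which the strengthened bounds hold with probability at least $\frac12$.

The left sides of (7), computed in $\mathbb R^U$, are Lipschitz in $\Pi$ for the operator norm and in $x_U$ for $\|\cdot\|_2$. The Lipschitz constants do not depend on $n$. By concentration, (7) with right sides multiplied by $\frac23$ fails with exponentially small probability.

As $t$ varies, $U$ takes at most $n+1$ values. For each of them, $x_U$ stays in a segment of length at most $\Lambda$. A union bound over a net of $O(n)$ admissible points finishes the proof. ∎

### D. Columns That Follow the Trajectory

In this subsection and the next, $u$ is a column and $T\ge0$ is an even statistic. We consider runs in which some $t>0$ satisfies
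$$\|u-x^\star\|_2\le t,\qquad\|T-t\|_2\le\beta t,\qquad|\operatorname{supp}u\cup\operatorname{supp}x^\star|\le\varepsilon_1 .\tag{8}$$
By homogeneity, the proofs take $t=1$.

**Lemma 14.** For every $\xi>0$ there is $\beta>0$, and one can add finitely many columns, called *candidates*, with the following property. In every run satisfying (8), some candidate is within $\xi t$ of $x^\star$ in $\|\cdot\|_2$. Both $\beta$ and the number of candidates depend only on $\xi,\varepsilon,\delta$.

*Proof.* Fix $\Lambda_0$. The constants are chosen in this order: $k_*$, a small $\chi$, then $\vartheta$, a small $\pi_0>0$, a large $\Lambda$, and finally a small $\beta$.

Let $H_s$ be the Huber function, given by $H_s(0)=0$ and $H_s'(x)=\operatorname{clip}(x,s)/s$, with $H_0=|\cdot|$. Put $b=4(|u|-\Lambda T)_+$. For each point of a fine grid in the parameter box, add columns $\hat v_0,\dots,\hat v_{k_*}$, one stage at a time. They use all the measurements, and their costs are
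$$H_{\vartheta_kT}\big((|\hat v_k-\hat r_k|-b)_+\big).$$
Here $\hat r_k$ and $\hat h_k$ are computed by (6) from the $\hat v_k$, with $\vartheta_0$ and $\tau_k$ multiplied by $T$.

To make the costs PL, replace $\psi$ by an odd piecewise affine function within $\chi/\theta$ of it. Also replace $H_1$ by an even convex piecewise affine function whose derivative is within $\chi/\vartheta$ of $H_1'$. Then (1) holds for the exact Huber costs with $2\chi/\vartheta$ in place of $\eta$.

Suppose that $x^\star$ is admissible and that the *window* $\{i:\Lambda/4<|x_i^\star|<8\Lambda\}$ has density at most $\pi_0$. Take the trajectory of Lemma 13 and the nearest grid point. Put $\Delta_k=\|\hat r_k-r_k\|_2+\chi$. We claim that
$$\|\hat v_k-v_k\|_2\le C\Delta_k\qquad\text{whenever }\Delta_k\le c.\tag{9}$$

Call row $i$ *regular* if three conditions hold:

- it lies outside the window;
- $|T_i-1|\le\pi_0$;
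- $u_i$, $v_{k,i}$ and, when $k\ge1$, $\hat r_{k,i}$ are within $\Lambda/4$ of $x_i^\star$.

By (6), (7) and (8), the differences in the third condition have $\|\cdot\|_2$-norms bounded independently of $\Lambda$. So the irregular rows have density at most $2\pi_0$ when $\Lambda$ is large and $\beta$ is small.

On a regular row in $U$ we have $b_i=0$. On a regular row outside $U$ we have $b_i\ge3|x_i^\star|>|v_{k,i}-\hat r_{k,i}|$, so the cost is flat there. Let $\sigma$ be a vector of subgradients of the row costs at $v_k$. For small $\pi_0$ and a fine grid, it follows that
$$\|\vartheta_k\sigma-w_k\|_2\le\|\hat r_k-r_k\|_2+C\vartheta\sqrt{\pi_0}+\chi/2\le\Delta_k .$$

Let $e=\hat v_k-v_k\in\operatorname{Null}(A)$. Let $\mathcal D_i\ge0$ be the increase of the cost of row $i$ from $v_k$ to $\hat v_k$, minus $\sigma_ie_i$. By (1) and the first bound in (7),
$$\|\mathcal D\|_1\le C\Delta_k\|e\|_2/\vartheta_k .$$

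Consider the regular rows in $U$ with $|v_{k,i}-r_{k,i}|\le\vartheta_k/2$ and $|\hat r_{k,i}-r_{k,i}|\le\vartheta_k/8$. On these rows the cost has second derivative at least $1/(2\vartheta_k)$ within distance $\vartheta_k/4$ of $v_{k,i}$. So $\mathcal D_i\ge\frac18H_{\vartheta_k/4}(e_i)$. By the second bound in (7), the other rows have density at most $\varepsilon_2$. Jensen's inequality and Lemma 2(b) now give
$$c\min\big(\|e\|_2^2,\ \vartheta_k\|e\|_2\big)\le\Delta_k\|e\|_2 .$$
Since $\vartheta_k\ge5\gamma$, this proves (9).

The maps in (6) are Lipschitz, so (9) gives $\Delta_{k+1}\le C\Delta_k$ for a fine grid and small $\beta$. Since $\Delta_0=\chi$, we get $\|\hat v_{k_*}-v_{k_*}\|_2\le C^{k_*+1}\chi\le\xi/2$. Thus $\hat v_{k_*}$ is within $\xi$ of $x^\star$.

It remains to list pairs $(\Lambda_0,\Lambda)$ so that one of them suits any signal. Start with $\Lambda_0=1$. List $\lceil1/\pi_0\rceil$ sufficiently large values of $\Lambda$ whose intervals $(\Lambda/4,8\Lambda)$ are disjoint. Take the largest as the next $\Lambda_0$, and repeat $\lceil(1-\varepsilon)^{-1}\alpha^{-4}\rceil$ times.

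The intervals between consecutive values of $\Lambda_0$ are disjoint. So for one of these values, $x^\star$ is admissible with every $\Lambda$ listed for it. One of the corresponding windows has density at most $\pi_0$. The candidates are all the columns $\hat v_{k_*}$, over all listed pairs and all grid points. ∎

### E. Choosing among the Candidates

Every candidate satisfies all the measurements, so residuals cannot distinguish them. We first refit each one sparsely on $I$, and then apply Lemma 12.

**Lemma 15.** Given a small $\xi>0$ and finitely many candidates, there is $\beta>0$, and one can add stages and form an odd statistic $z$, with the following property. In every run satisfying (8) in which some candidate is within $\xi^2t$ of $x^\star$ in $\|\cdot\|_2$,
$$\|z-x^\star\|_1\le C\xi t .$$
Also $z=u$ wherever $T=0$. The value of $\beta$ depends only on $\xi,\varepsilon,\delta$ and the number of candidates.

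*Proof.* Take a small $\mu=\mu(\varepsilon,\delta)>0$, a large odd integer $R$, and then a large $\Gamma$. For each candidate $q$ and each $l=1,\dots,R$, put
$$b=\Gamma\big(|u|-(1+\tfrac lR)T\big)_+,\qquad b'=b+\Gamma\big(|q|-\xi(1+\tfrac lR)T\big)_+ .$$
Add a column $v=v_{q,l}$ with sample $I$ and cost $\mu(|v|-b)_++(|v|-b')_+$. Let $e=v-x^\star$.

*(a) Always $\|e\|_2\le C$.* We have $(|x^\star|-b)_+\le|x^\star-u|+2T$, so the average cost at $x^\star$ is at most $10$. Outside $\operatorname{supp}u\cup\operatorname{supp}x^\star$, the cost at $v$ is at least $\mu|e_i|$. Apply (1) and Lemma 2(b).

*(b) If $\|q-x^\star\|_2\le\xi^2$, then $\|e\|_2\le C\xi$.* The set $S=\operatorname{supp}x^\star\cup\{b'>0\}$ has density at most $\varepsilon_1+4\xi^2+4\beta^2\le\varepsilon_2$. Also $(|x^\star|-b')_+\le|x^\star-q|+2\xi T$. So (1) gives
$$\|e_{S^c}\|_1\le5\xi+(\mu+\eta)\|e\|_1 ,$$
and Lemma 2(b) applies.

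*(c) For each $q$, at least three quarters of the $v_{q,l}$ have support of density at most $\varepsilon_6$.* Discard the rows where $|u_i|/T_i$ or $|q_i|/(\xi T_i)$ lies in $(1+\frac lR,1+\frac{l+1}R]$. For at least three quarters of the $l$, these rows have density at most $8/R$. Also discard the rows where $|T_i-1|>\frac12$ or $|v_i-u_i|>C_1$. By (a), for large $R$ and $C_1$ the discarded density is at most $\gamma$.

Consider a remaining row, with $\Gamma$ large. If $b_i>0$, then $|u_i|\ge\frac12$ and $b_i'\ge b_i\ge\Gamma|u_i|/(3R)>|v_i|$. If $b_i=0<b_i'$, then $|v_i|\le3+C_1<\Gamma\xi/(2R)\le b_i'$.

So on the set $S$ of remaining rows with $v_i\ne0$, the cost is differentiable. Its derivative $\sigma_i$ lies in $\{0,\pm\mu,\pm(1+\mu)\}$ and can vanish only on $\operatorname{supp}u$.

Suppose $|S|\ge\varepsilon_5$. Then the vector $h$ of Lemma 2(c) has $\|h\|_2\ge c\mu$. But moving $v$ slightly along $-h$ in (1) gives $\|h\|_2^2\le\eta\|h\|_1$, which is impossible for small $\eta$. This proves (c).

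Apply Lemma 12, with high precision, to every $v_{q,l}$. This yields statistics $T_{q,l}$ and numbers $t_{q,l}$. Let $T_q$ and $t_q$ be their maxima over $l$, and let $z_q$ be the entrywise median of the $v_{q,l}$. By (a), $\|T_q-t_q\|_2$ is as small as we wish. By (b), some candidate has $t_q\le C_2\xi$.

In each row, at least $R/2$ of the $v_{q,l}$ are at least as far from $x^\star$ as $z_q$ is. By (c), at least $R/4$ of those are sparse, and the sparse ones satisfy $\|v_{q,l}-x^\star\|_2\le t_q$. Hence $\|z_q-x^\star\|_2\le2t_q$ for every $q$.

For real $d_q$ and $s_q\ge0$, define
$$g_0(d,s)=\frac{\sum_q\omega_q\operatorname{clip}(d_q,1/\xi)}{\max(1,\sum_q\omega_q)},\qquad\omega_q=\Big(2-\frac{s_q}{C_2\xi}\Big)_+ .$$
At $d_q=z_q-u$ and $s_q=t_q$, this is a convex combination with the same weights in every row. It involves only those $z_q$ that are within $4C_2\xi$ of $x^\star$. For these, clipping costs at most $\xi\|z_q-u\|_2^2\le C\xi$ in $\|\cdot\|_1$. Thus $\|u+g_0-x^\star\|_1\le C\xi$.

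Finally, $g_0$ is a continuous function of clipped arguments. So there is a bounded continuous piecewise affine $g$, odd in $d$, within $\xi$ of it. Set
$$z=u+T\,g\big((z_q-u)_q/T,\ (T_q)_q/T\big).$$
This is Lipschitz in $T$ and the $T_q$. With enough precision, replacing them by $1$ and $t_q$ changes $z$ by at most $\xi$ in $\|\cdot\|_2$. ∎

### F. Passing to a Smaller Scale

The preceding stages reduce the error by a fixed factor. The next one crosses arbitrarily large gaps between the magnitudes of the entries.

**Lemma 16.** There are $\beta_0,C_0>0$ with the following property. Given an even statistic $b\ge0$, one can add a stage containing a column $u$ such that, in every run with $|\{b>0\}\setminus\operatorname{supp}x^\star|\le\gamma/2$:

(a) $|\operatorname{supp}u\cup\operatorname{supp}x^\star|\le\varepsilon_1$;

(b) if $a\ge0$ and $|x_i^\star|\le b_i+a$ outside a set of density $2\beta_0$, then $\|u-x^\star\|_2\le C_0a$.

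*Proof.* The stage has two columns: $u$ with sample $I_0$, and $u'$ with all the measurements. Its cost is $(|u|-b)_++\mu|u-u'|$, with $\mu=\mu(\varepsilon,\delta)>0$ small.

Suppose $\{|u|>b\}$ has density at least $\gamma/2$. Apply Lemma 2(c) to the signs of $u$ on this set, which gives $\|h\|_2\ge c$. Moving $u$ slightly along $-h$ in (1) gives $\|h\|_2\le\mu+\eta$, a contradiction. Since $\operatorname{supp}u\subseteq\{b>0\}\cup\{|u|>b\}$, part (a) follows.

For (b), put $e=u-x^\star$, $e'=u'-x^\star$, $\Delta=\|e\|_2+\|e'\|_2$ and $S=\operatorname{supp}x^\star\cup\{b>0\}$. Comparison with $(x^\star,x^\star)$ in (1) gives
$$\|e_{S^c}\|_1+\mu\|e-e'\|_1\le a+(\sqrt{2\beta_0}+\eta)\Delta .$$
Apply Lemma 2(b) to $e'\in\operatorname{Null}(A)$ and to $e-e'\in\operatorname{Null}(A[I_0])$. This gives $\Delta\le C(\|e_{S^c}\|_1+\|e-e'\|_1)$. Now take $\beta_0$ small. ∎

### G. Proof of Theorem 7*(i)*

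Let $a_k$ be the $(\lfloor k\beta_0n\rfloor+1)$-th largest magnitude among the entries of $x^\star$, or $0$ if there is none. We construct columns $u_k$ such that, in every run,
$$|\operatorname{supp}u_k\cup\operatorname{supp}x^\star|\le\varepsilon_1,\qquad\|u_k-x^\star\|_2\le C_0a_k .\tag{10}$$
Lemma 16 with $b=0$ gives $u_1$.

Given $u_k$, fix a small $\xi_1>0$. Lemmas 12, 14 and 15 give statistics $T$ and $z$, and a number $t\le CC_0a_k$, with
$$\|T-t\|_2\le\xi_1t,\qquad\|z-x^\star\|_1\le\xi_1^2t .$$
This also holds when $t=0$, since then $T=0$ and $z=u_k=x^\star$.

Put $b=2(|z|-\xi_1T)_+$. Outside a set $E$ of density at most $6\xi_1$, we have $|T_i-t|\le t/2$ and $|z_i-x_i^\star|\le\xi_1t/2$. So outside $E$,
$$x_i^\star=0\ \Rightarrow\ b_i=0,\qquad\qquad|x_i^\star|\ge4\xi_1t\ \Rightarrow\ b_i\ge|x_i^\star| .$$
Choose $\xi_1$ so that $4\xi_1CC_0\le1$ and $12\xi_1\le\min(\gamma,\beta_0)$. This is possible because the constant in Lemma 12 does not depend on the precision.

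Then $|x_i^\star|\le b_i+a_{k+1}$, except on $E$ and at the ranks from $\lfloor k\beta_0n\rfloor+1$ to $\lfloor(k+1)\beta_0n\rfloor$. These exceptions have density at most $2\beta_0$. Lemma 16 gives $u_{k+1}$ satisfying (10).

For $k=\lceil\varepsilon/\beta_0\rceil$ we have $a_k=0$. So the last column $u=u_k$ equals $x^\star$ in every run.

*Samples that omit one fold.* Set aside a small fraction of the folds, leaving a density that is still above $M(\varepsilon)$. Build the program above on the remaining folds. Every sample $I'$ then omits at least one fold. Replace each column by an average of new columns, one for each fold $g$ that its sample omits. The new column for $g$ uses all folds except $g$.

Every $e\in\operatorname{Null}(A[I'])$ is a sum of vectors $e_g$ such that $Ae_g$ is supported on the omitted fold $g$. Indeed, apply the pseudoinverse $A^+$ to the pieces of $Ae$, and add the remainder, which lies in $\operatorname{Null}(A)$, to one of the terms. By Lemma 2(b),
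$$\|e_g\|_1\le\|e_g\|_2\le C\|e\|_2\le C'\|e\|_1 .$$
So every feasible change of an old column lifts to a comparable change of the new ones. Hence an $\eta$-run of the new program yields a run of the old one, with $\eta$ multiplied by a constant.

*The average.* Add a last stage with one partner $x_j'$ for every column $x_j$, having the same sample. Its cost is $\sum_j|x_j+x_j'-2u|$. Since $u=x^\star$, the choice $x_j'=2x^\star-x_j$ is feasible and has cost zero. For $\eta<1$, (1) forces this choice. So every run has average $x^\star$.

Now take $N$ from Lemma 11. Every feasible $X$ satisfies $\|\bar x-x^\star\|_1\le(F(X)-F_{\min})/\kappa_0$. All samples contain $I_0$, so $\bar x-x^\star\in\operatorname{Null}(A[I_0])$. Lemma 2(b) converts the bound to $\|\cdot\|_2$. ∎

### H. Proof of Theorem 7*(ii)*

By Lemma 3, there is a compactly supported $\pi$ with $\pi(\{0\})>1-\varepsilon$ and $\operatorname{mmse}(\pi,1)>\delta$. Draw the entries of $x^\star$ independently from $\pi$. Since $\operatorname{mmse}(\pi,\tau)$ increases with $\tau$, induction gives $\tau_k\ge1$ in Theorem 5. So every first-order method has limiting squared error greater than $\delta$.

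Fix a scheme and $C$. Constants may now depend on these and on $\pi$. We have $F_{\min}\le N(\mathbf 1)\|x^\star\|_1$. Applying Lemma 2(b) to each $x_j-x^\star$ shows that every minimizer has $\|X\|_2=O(1)$ w.h.p.

Let $N_\varsigma\ge0$ be convex, with Lipschitz gradient, and within $\varsigma$ of $N$. Run gradient descent from zero on
$$\frac1n\sum_iN_\varsigma(x[i])+\varsigma^{-2}\sum_j\|A[I_j]x_j-y[I_j]\|_2^2 .$$
After a number of steps that does not depend on $n$, the value is at most $F_{\min}+2\varsigma$. The residuals are then $O(\varsigma)$. So the iterate is within $O(\varsigma)$ of a feasible $X$ with $F(X)\le F_{\min}+O(\varsigma)$. If the scheme recovers $x^\star$ with constant $C$, the average of the iterate is within $O(\varsigma)$ of $x^\star$.

This descent is a first-order method, except that multiplication by the indicator of $I_j$ is not jointly Lipschitz in the residual and the fold label. It becomes Lipschitz if the residual is first clipped. Choose the clipping levels one step at a time. By the $W_2$ convergence in Theorem 5, they can be taken so large that the output changes by at most $\varsigma$ w.h.p.

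For small $\varsigma$, an error of $O(\varsigma)$ is below $\sqrt\delta$. So the probability of recovery tends to $0$. The random signal is $\varepsilon$-sparse with probability tending to one, so the infimum over sparse signals also tends to $0$. ∎

### I. Proofs of Corollary 8 and Proposition 10

For Corollary 8, let $d=A^+(y-Ax^\star)$. Then $\|d\|_2\le C(\|x-x^\star\|_2+\|z\|_2)$. Translation by $d\mathbf 1^T$ maps the feasible set for $Ax^\star$ onto the feasible set for $y$, and it changes $F$ by at most $N(\mathbf 1)\|d\|_1$. So if $X$ is a minimizer for $y$, then $X-d\mathbf 1^T$ is within $2N(\mathbf 1)\|d\|_1$ of optimal for $Ax^\star$. Apply Definition 6. ∎

For Proposition 10, let $u$ be any solution of $\mathbf P_1$. It suffices to show that the feasible matrix $u\mathbf 1^T$ is a minimizer of $\mathbf J_N$, since then $u=x^\star$.

Suppose all samples are full. Choose $g\in\mathbb R^K$ with $g^T\mathbf 1=1$ and $N(\mathbf 1)|g^Tv|\le N(v)$ for all $v$. For feasible $X$, the vector $Xg$ is feasible for $\mathbf P_1$. So $F(X)\ge N(\mathbf 1)\|Xg\|_1\ge F(u\mathbf 1^T)$.

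Suppose instead that $N$ is permutation invariant. Averaging over permutations gives $F(X)\ge N(\mathbf 1)\|\bar x\|_1$. Hence $F_{\min}\ge N(\mathbf 1)\|x^\star\|_1\ge F(u\mathbf 1^T)$. ∎

## VI. Conclusion and Future Work

Coupling subsample estimates through one row norm, as proposed in [1], can recover every sparse signal from fewer measurements than $\ell_1$ minimization needs. The exact limit of the method is the minimax denoising risk.

The number of columns in our construction is independent of $n$ but very large, so the result describes what the method can achieve and does not provide a practical decoder. Three questions remain. The first is how small $K$ can be. The second is whether independent bootstrap samples reach the same threshold, since our construction reuses the same samples in many columns. The third is whether Theorem 7*(ii)* remains true for exact recovery without the stability required in Definition 6.

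## VII. Appendix

### A. Proof of Lemma 2

For fixed $J$ and $S$, part (a) concerns the least singular value of a Gaussian matrix whose dimensions differ by at least $(\rho'-\rho)n-1$. For fixed $J$, $S$ and $\sigma$, part (c) concerns the projection of a fixed vector onto a uniformly random subspace of dimension at least $(\rho'-\rho)n$.

In both cases the failure probability is at most $(C'c)^{(\rho'-\rho)n/2}$ for large $n$, where $C'$ depends only on $\rho,\rho'$; see [26, Proposition A.3] and [27, Lemma 2.2]. There are at most $12^n$ choices in each case, so a small $c$ suffices.

For (b), use (a) with $\rho''=(\rho+\rho')/2$ in place of $\rho$. Enlarge $S$ to $S'$ by adding the $\lfloor(\rho''-\rho)n\rfloor$ largest remaining entries of $e$. Then $\|e_{S'^c}\|_2\le\|e_{S^c}\|_1/(\rho''-\rho)$. Moreover,
$$c\|e_{S'}\|_2\le\|A[J]e_{S'}\|_2=\|A[J]e_{S'^c}\|_2\le3\|e_{S'^c}\|_2 .\qquad∎$$

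### B. Proof of Lemma 3

The quantity $\operatorname{mmse}(\pi,1)$ is also the least risk for estimating $Z$ from $Y=X+Z$. Clipping the optimal estimate at $L$ adds at most $\mathbb E(|Z|-L)_+^2$ to the risk. Among estimates bounded by $L$, the risk is uniformly Lipschitz in $\pi$ for total variation. This proves continuity.

Let $\pi$ have mass $p\le1$ and $\pi(\{0\})\ge1-\varepsilon$. Add $(1-p)\mathcal N(0,s^2)$ to it, use the concavity of the mmse, and let $s\to\infty$. This gives
$$1-p+p\operatorname{mmse}(\pi/p,1)\le M(\varepsilon).\tag{11}$$
Taking $\pi$ to be a mass $1-\varepsilon$ at zero shows that $M(\varepsilon)\ge\varepsilon$.

For odd $\psi\in C_c^\infty$, put
$$\mathcal R(\psi,\pi)=1+\int\mathbb E[\psi^2-2\psi'](x+Z)\,\pi(dx).$$
This is convex in $\psi$. It is affine and vaguely continuous in $\pi$, and the allowed $\pi$ form a vaguely compact convex set. By the minimax theorem [28], $\inf_\psi\sup_\pi\mathcal R=\sup_\pi\inf_\psi\mathcal R$.

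Symmetrizing $\pi$ does not change $\mathcal R$. For symmetric $\pi$, Stein's identity gives $\mathcal R=1-p+p\,\mathbb E(Z-\psi(Y))^2$ with $X\sim\pi/p$. The function $\mathbb E[Z\mid Y]$ is odd, so it can be approximated in $L^2$ by such $\psi$. Hence $\inf_\psi\mathcal R$ is the left side of (11). ∎

### C. Proof of Lemma 4

We use Bolthausen's conditioning argument [29], with norms normalized by the dimension. Assume the claim for $k$. By induction, the Gram matrix of $V_0,\dots,V_k$ is nonsingular. Indeed, $Z_k$ then has a nondegenerate component independent of $X,Z_1,\dots,Z_{k-1}$, and $f_k$ is nonconstant.

The span $E$ of the $q_j$ and $Qq_j$, $j<k$, is invariant under $\Pi$. Given these vectors, $\Pi$ is a uniformly random projection on $E^\perp$.

Stein's identity gives $\mathbb EZ_iV_j=0$ for all $i,j$. So the projection of $q_k$ onto $E$ is $\sum_{j<k}c_jq_j+o(1)$, where the $c_j$ are the regression coefficients of $V_k$ on $V_0,\dots,V_{k-1}$. Let $q^\perp$ be the remaining component.

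The conditional law of $Qq^\perp$ is invariant under the rotations of $E^\perp$ that fix $q^\perp$. Also $\langle q^\perp,Qq^\perp\rangle=o(1)$ and $\|Qq^\perp\|_2^2=\lambda\|q^\perp\|_2^2+o(1)$. Hence, in conditional law,
$$Qq_k=\sum_{j<k}c_jQq_j+\sqrt\lambda\,\|q^\perp\|_2\,g+o(1),$$
where $g$ is an independent standard Gaussian vector. This is the claim for $k+1$. The case $E=\{0\}$ starts the induction. ∎

### D. Proof of Proposition 9

The minimizing $\theta$ in the definition of $\delta_{\rm DT}$ is positive and finite. Soft thresholding $s(y)=y-\operatorname{clip}(y,\theta)$ has risk at most $\delta_{\rm DT}(\varepsilon)$ under every prior with $\pi(\{0\})\ge1-\varepsilon$. So $M(\varepsilon)\le\delta_{\rm DT}(\varepsilon)$.

Suppose equality holds. Then there are such priors $\pi_k$ with $\mathbb E(s(Y)-\mathbb E[X\mid Y])^2\to0$. Pass to a vague limit $\pi$, and let $p=\pi*\phi$, where $\phi$ is the standard Gaussian density. The posterior means converge pointwise to the real-analytic function $y+p'(y)/p(y)$.

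Every density of $Y$ is at least $(1-\varepsilon)\phi$. By Fatou's lemma, the limit function equals $s$. But $s$ is not analytic, a contradiction. ∎
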